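\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\NS}{n_s}
\newcommand{\ND}{n_d}
\newcommand{\qed}{\hfill$\Box$}

\title{A Knight's Move Mapping Strategy for the PERCS Architecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PERCS network consists of supernodes joined pairwise by long-distance links, and the load on these
links depends on where the tasks of a job are placed. Chakaravarthy et al.\ balanced this load for the Halo
pattern by coloring a $p\times q$ toroidal grid so that every color is used twice and has eight
distinct neighboring colors. Their main technical result is that this can be done when $4$ divides $p$
and $q\geq 8$ is a power of two. In this paper, we give a proof of a few lines: view the grid as a chessboard
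and pair each black point with the white point a fixed knight's move away.
The proof covers all even $p\geq 4$ and all even $q\geq 8$.
The same idea settles their question on $4\times 4$ blocks for task grids whose sides are multiples of $32$.
\end{abstract}

\section{Introduction}
\label{intro}
IBM's PERCS system groups its processors into {\em supernodes}, and every two supernodes are joined
directly by a small bundle of links. A job in which each task talks to only a few others can easily
overload some bundles and leave the rest idle. A standard example is the {\em Halo} pattern, where the tasks
lie on a two-dimensional grid and exchange data with the four adjacent tasks.

Bhatele et al.~\cite{bhatele} proposed cutting the grid into blocks and placing the blocks
either in order or at random. Chakaravarthy et al.~\cite{percs} then expressed the placement as a coloring problem,
with one color for each supernode. They called a coloring {\em perfect} if no color has a repeated neighbor,
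and their main technical result~\cite[Lemma 4.1]{percs} supplies a perfect coloring of the $p\times q$ grid
with $pq/2$ colors whenever $4$ divides $p$ and $q\geq 8$ is a power of two.
Their proof, the only one we know of, colors the rows in pairs, using the permutations $i\mapsto i$ and
$i\mapsto 5i+2 \pmod q$. A series of congruence arguments separates the six neighbors that a color has
inside its pair of rows. A second stage treats the two neighbors outside the pair, and $p=4$ requires
a further argument.

Perfect colorings are a special case of the {\em harmonious colorings} of graph theory, in which
each pair of colors meets on at most one edge (see the survey by Edwards~\cite{edwards}).
The work closest to ours in method is that of Buratti et al.~\cite[Proposition 1 and Theorem 3]{banff}
on incidence graphs of designs. They color both sides of a bipartite graph by the elements of one group,
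and they obtain a harmonious coloring by translating a base block until it is disjoint from its negative.
Our proof is an instance of the same device, with the four unit steps of the grid in the role of the base block.
It does not rely on any result from these papers.

{\bf Our contributions.}
\begin{itemize}
\item
We prove the result of Chakaravarthy et al.\ by splitting the grid into black and white points instead
of even and odd rows. A single translation then replaces the permutations, and the verification
reduces to the fact that $\{1,2,3\}$ and $\{-1,-2,-3\}$ are disjoint modulo $q$.
The proof has no auxiliary lemma and no case analysis. It applies to all even $p\geq 4$ and even $q\geq 8$
(Lemma~\ref{lem:main}).
\item
As a separate application, we consider the problem, left open in~\cite{percs}, of perfect colorings
for blocks of size $4\times 4$. If both sides of the task grid are multiples of $32$, we show that one exists
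exactly when there are at least $33$ supernodes (Lemma~\ref{lem:small}).
\end{itemize}

\section{PERCS Architecture}
\label{architecture}
We need only a small part of the model of~\cite{percs}. The system has $\NS$ supernodes.
A supernode contains $32$ nodes with four processors each, and so it runs $128$ tasks.
Any two supernodes are joined by $\ND$ links, called {\em D-links}, each carrying $10$~GB/s in either direction.
We assume {\em direct routing}, under which the data from one supernode to another is divided equally among
these $\ND$ links. We make no claims about the links inside a supernode.

\section{Problem Statement}
\label{problem}
A Halo job is a $P\times Q$ grid of tasks, with $PQ=128\NS$. As in~\cite{percs}, all grids wrap around in both
directions. A task sends $1/4$ unit of data to each adjacent task.
If a mapping $\pi$ of tasks to processors puts load $L$ on the busiest D-link, then its {\em D-link throughput}
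(per node) is $\tau_{\rm D}(\pi)=40/L$~GB/s.

{\bf Coloring Problem: }
Identify the $p\times q$ grid with the group $G=\mathbb{Z}_p\times\mathbb{Z}_q$.
The points adjacent to $z$ are $z+e$ for $e\in E$, where
\[
E=\{(1,0),\,(-1,0),\,(0,1),\,(0,-1)\}.
\]
Consider a coloring of $G$ that uses each of its colors exactly $f$ times.
For a color $c$, go through the $f$ points colored $c$ and write down the colors of the four points adjacent to each.
The $4f$ entries of this list are the {\em neighbors} of $c$. The coloring is {\em perfect} if none of these lists
has a repeated entry. The problem is to find a perfect coloring, given $p$, $q$ and $f$.

{\bf Throughput Analysis: }
The link between the two notions is due to Chakaravarthy et al.~\cite{percs}.
Cut the job into blocks of size $\alpha\times\alpha$. The blocks form a grid with $p=P/\alpha$ and $q=Q/\alpha$,
and a coloring with $f=128/\alpha^2$ assigns them to supernodes.
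A block sends $\alpha/4$ units across each of its sides. If the coloring is perfect, two supernodes share at most one
such side, so the busiest D-link has load $\alpha/(4\ND)$. Hence
\begin{equation}
\label{eqn:throughput}
\tau_{\rm D}(\pi)=\frac{160\,\ND}{\alpha}\ \mbox{GB/s}.
\end{equation}

\section{Mapping Strategies for Halo}
\label{halo}
We begin with the scheme and its consequences, and then prove that it is correct.

\subsubsection*{Knight's Move Mapping Scheme}
Take blocks of size $8\times 8$, so that $f=2$, and view the grid of blocks as a chessboard.
Give every black point a color of its own. Then copy that color to the white point one row down and two columns to the right.

{\it Illustration: }
Figure~\ref{fig:knight} shows the result for $p=4$ and $q=8$.
The black copy of color $5$ is surrounded by $12,0,1,4$ and the white copy by $6,10,11,14$.

\begin{figure}[ht]
\begin{center}
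\begin{tabular}{cccccccc}
{\bf 0} & 15 & {\bf 1} & 12 & {\bf 2} & 13 & {\bf 3} & 14\\
3 & {\bf 4} & 0 & {\bf 5} & 1 & {\bf 6} & 2 & {\bf 7}\\
{\bf 8} & 7 & {\bf 9} & 4 & {\bf 10} & 5 & {\bf 11} & 6\\
11 & {\bf 12} & 8 & {\bf 13} & 9 & {\bf 14} & 10 & {\bf 15}
\end{tabular}
\end{center}
\caption{The knight's move coloring, with the black points in bold}
\label{fig:knight}
\end{figure}

\begin{lemma}
\label{lem:main}
If $p\geq 4$ and $q\geq 8$ are even, then the $p\times q$ grid has a perfect coloring with $pq/2$ colors,
each used twice.
\end{lemma}

This includes every pair $(p,q)$ allowed in~\cite[Lemma 4.1]{percs}.
By Equation~\ref{eqn:throughput}, it gives a D-link throughput of $20\ND$~GB/s whenever
$P\geq 32$ and $Q\geq 64$ are multiples of $16$.

\subsubsection*{Proof of Lemma \ref{lem:main}}
Call a point $(x,y)$ {\em black} if $x+y$ is even and {\em white} otherwise; this is well defined because $p$ and $q$ are even.
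Let $v=(1,2)$. Adding $v$, or any element of $E$, exchanges black and white.
Use the $pq/2$ black points as the names of the colors, and give a point $z$ the color
\[
\chi(z)=
\begin{cases}
z & \mbox{if $z$ is black,}\\
z-v & \mbox{if $z$ is white.}
\end{cases}
\]
A color $c$ appears exactly twice, at $c$ and at $c+v$.
As $e$ ranges over $E$, the points $c+v+e$ adjacent to $c+v$ are black and have the colors $c+(v+e)$,
while the points $c-e$ adjacent to $c$ are white and have the colors $c-(v+e)$.
Within each of these two groups the four colors are distinct, because the four elements of $E$ are.
No color lies in both groups, because the second coordinate of $v+e$ is always $1$, $2$ or $3$,
and $\{1,2,3\}$ is disjoint from $\{-1,-2,-3\}$ modulo $q\geq 8$.
\qed

\subsubsection*{Smaller Blocks}
Equation~\ref{eqn:throughput} favors small blocks, and Chakaravarthy et al.\ asked for a perfect coloring with
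$\alpha=4$, that is, with $f=8$. Replacing the two classes of the chessboard by eight classes of diagonals
gives the following answer, which is proved in Appendix~\ref{app:small}.

\begin{lemma}
\label{lem:small}
Let $p$ and $q$ be positive multiples of $8$. The $p\times q$ grid has a perfect coloring with $pq/8$ colors,
each used eight times, if and only if $pq/8\geq 33$.
\end{lemma}

Thus a D-link throughput of $40\ND$~GB/s is attainable whenever $P$ and $Q$ are multiples of $32$ and $\NS\geq 33$.

\begin{thebibliography}{9}

\bibitem{bhatele}
A.~Bhatele, N.~Jain, W.~D. Gropp, and L.~V. Kale,
``Avoiding hot-spots on two-level direct networks,''
in {\em International Conference for High Performance Computing, Networking, Storage and Analysis (SC)}, 2011.

\bibitem{banff}
M.~Buratti, F.~Merola, A.~Naki\'c, and C.~Rubio-Montiel,
``Banff designs: difference methods for coloring incidence graphs,''
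arXiv:2312.05861, 2023.

\bibitem{percs}
V.~T. Chakaravarthy, N.~P.~K. Katta, M.~Kedia, R.~Rajamony, A.~Ramanan, and Y.~Sabharwal,
``Mapping strategies for the PERCS architecture,''
arXiv:1208.2849, 2012.

\bibitem{edwards}
K.~Edwards,
``The harmonious chromatic number and the achromatic number,''
in {\em Surveys in Combinatorics, 1997}, London Math. Soc. Lecture Note Ser., vol.~241,
Cambridge University Press, 1997, pp.~13--47.

\end{thebibliography}

\appendix
\section{Smaller Blocks: Proof of Lemma \ref{lem:small}}
\label{app:small}
In a perfect coloring no color $c$ is its own neighbor, since two adjacent points colored $c$ would put $c$ on its
own list twice. So the $32$ neighbors of $c$ are $32$ other colors, and at least $33$ colors are needed.

Conversely, suppose that $pq/8\geq 33$, and assume by symmetry that $p\leq q$.
Define the {\em level} of $(x,y)\in G$ to be $x+y$ modulo $8$, and let $F=\{(1,0),(0,1)\}$.
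Below we exhibit elements $w_0,\ldots,w_7$ of level $1$ with sum zero such that the $32$ {\em offsets}
\[
\pm(w_j-e),\qquad 0\leq j\leq 7,\quad e\in F,
\]
are distinct in $G$. Let us first see how they yield the coloring.

Put $v_0=0$ and $v_{j+1}=v_j+w_j$. Then $v_j$ has level $j$, and since $v_8=v_0$ we may read the indices modulo $8$.
Use the $pq/8$ points of level $0$ as the colors, and give a point $z$ of level $j$ the color $z-v_j$.
A color $c$ appears exactly at the eight points $c+v_j$.
For $e\in F$, the point $c+v_j+e$ has level $j+1$ and color $c-(w_j-e)$,
and the point $c+v_{j+1}-e$ has level $j$ and color $c+(w_j-e)$.
As $j$ and $e$ vary, this lists all $32$ neighbors of $c$. They are distinct because the offsets are.

It remains to choose the $w_j$. Take $w_j=(1+r_j-s_j,\;s_j)$, with $r_j$ and $s_j$ as follows.
\begin{center}
\begin{tabular}{|l||rrrrr|rrr|}
\hline
$j$ & $0$ & $1$ & $2$ & $3$ & $4$ & $5$ & $6$ & $7$\\
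\hline\hline
$r_j$ & $0$ & $0$ & $0$ & $0$ & $0$ & $8$ & $-8$ & $-8$\\
$s_j$, if $q\geq 40$ & $2$ & $-3$ & $6$ & $-7$ & $10$ & $-11$ & $-13$ & $16$\\
$s_j$, if $q\leq 32$ & $2$ & $-3$ & $6$ & $-7$ & $10$ & $2$ & $-3$ & $-7$\\
\hline
\end{tabular}
\end{center}
Each $w_j$ has level $1$. The $w_j$ sum to zero, because $\sum_j s_j=0$ and $\sum_j r_j=-8$.
The four offsets coming from $w_j$ are $\pm(r_j-t,\;t)$ with $t\in\{s_j,\,s_j-1\}$.

If $q\geq 40$, the second coordinates of the $32$ offsets are $\pm1,\ldots,\pm16$, and these are distinct modulo $q$.

If $q\leq 32$, then $pq\geq 264$ and $p\leq q$ force $p\geq 16$ and $q\geq 24$.
The twenty offsets with $j\leq 4$ are $(-u,u)$ for $u=\pm1,\ldots,\pm10$.
The twelve offsets with $j\geq 5$ have the form $(8-u,u)$ or $(-8-u,u)$,
one for each $u\in\{\pm1,\pm2,\pm3,\pm4,\pm7,\pm8\}$.
Since $q>20$, two offsets that coincide in $G$ must have the same $u$, and so one comes from each list.
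Their first coordinates then differ by $8$, which is nonzero modulo $p$. Hence the offsets are distinct.
\qed

\end{document}
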